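# On column generation without error accumulation for chain-structured MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract** Many mixed-integer nonlinear programs (MINLPs) consist of a chain of $K$ blocks in which consecutive blocks share $d$ bounded variables. Standard discretizations divide the tolerance among the blocks, so the work per block grows like a power of $K$. We show that this can be avoided. Let the blocks be arbitrary compact sets, with linking variables and block costs in $[0,1]$. One backward pass of column generation with Gaussian-smoothed prices solves at most $(12\Lambda/\varepsilon)^d$ sub-problems per block, where $\Lambda=O(\log(dK/\delta))$. On a feasible instance it returns a solution of cost at most the optimum plus $\delta$, in which every partial sum of the linking residuals is at most $\varepsilon$. For fixed $d$ and $\varepsilon\le1/3$, this count is optimal up to a factor $O(\Lambda^d)$. For small $\varepsilon$ and large $K$, methods based on weighted sums and Pareto line searches need order $(K/(\varepsilon+\delta))^d$ sub-problems per block. We also construct a linear program with $(12\Lambda/\varepsilon)^d+1$ rows per block that closes the duality gap up to the same tolerances. For fixed $d$ and $\varepsilon$ and explicitly listed columns, it yields a randomized algorithm with nearly linear running time, whose cost guarantee holds in expectation.

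**Keywords** Decomposition method · Column generation · Nonconvex optimization · Dynamic programming · Oracle complexity · Mixed-integer nonlinear programming

## 1 Introduction

Models of storage systems, production plans and discretized differential equations have one block per time step, and a few state variables link each block to the next. The blocks are small nonconvex problems, but there can be very many of them. In this paper we determine, up to logarithmic factors, how many sub-problems a decomposition method must solve for such a model when the number of state variables is fixed.

### 1.1 Decomposition methods and the number of blocks

A decomposition method approximates each block and combines the approximations in a master problem. The errors of the blocks then add up. We review how three families of methods deal with this.

#### 1.1.1 Lagrangian decomposition

Linear prices yield the convex hull relaxation. Its gap is bounded in terms of the number of coupling constraints (Aubin and Ekeland 1976; Dubois-Taine and d'Aspremont 2024), which in a chain is proportional to $K$. Nonlinear prices can close the gap. See Cifuentes et al. (2024) and Angulo and Dey (2026) for binary linking variables, and Zhang and Jiang (2026) for two-stage problems with mixed-integer linking variables.

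For polynomial problems of bounded treewidth, Bienstock and Muñoz (2018) construct LP approximations with a prescribed tolerance in each constraint. If that guarantee is used to bound a sum of $K$ residuals by $\varepsilon$, the tolerance has to be $\varepsilon/K$.

#### 1.1.2 Dynamic programming and nested decomposition

Rounding the state to a grid of mesh $\varepsilon/K$ gives $(K/\varepsilon)^d$ states per stage. Dividing the tolerance by the number of stages is also the basis of general approximation schemes for dynamic programs (Woeginger 2000; Halman et al. 2014). For subset sum, which has one state variable and no separate costs, Kellerer et al. (2003) avoid this by keeping two states per interval.

For nested decomposition of nonconvex problems, Zhang and Sun (2022) prove an iteration bound of order $K(K/\delta)^d$ for absolute objective accuracy $\delta$. They also give instances on which their class of methods needs order $(K/\delta)^d$ iterations. See Leclère (2026) for recent bounds in terms of the horizon.

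#### 1.1.3 Multi-tree decomposition methods

Bodur et al. (2022) and Muts et al. (2021) work with the image of each block in the space of its resources, and solve a sequence of MIP master problems. The algorithm DIOR1 of Muts et al. refines an outer approximation using weighted sums and Pareto line searches. It comes with a convergence result but no rate. Their algorithm DIOR2 refines an inner approximation and is faster, but gives no valid lower bound. They name the reduction of the number of sub-problems as a goal, and discretized and dynamic models as applications.

### 1.2 Investigating decomposition without error accumulation

We consider feasible chains of compact blocks, with linking variables and block costs scaled to $[0,1]$. We ask for a solution whose cost exceeds the optimum by at most $\delta$ and whose *accumulated* linking residual never exceeds $\varepsilon$. For a storage model, this means that the true storage level leaves its bounds by at most $\varepsilon$ over the whole horizon. Put

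$$\Lambda:=\ln(1600\,dK^2/\delta^2).$$

We take the following steps.

1. We compute an *inner MIP approximation* from at most $(12\Lambda/\varepsilon)^d$ sub-problems per block. It contains such a solution and gives a valid lower bound (Theorem 1). For stagewise independent random blocks, the same count per outcome gives a policy with the cost guarantee in expectation and the residual guarantee with probability $1-\delta$ (Theorem 2).
2. We construct an *outer LP approximation* with at most $(12\Lambda/\varepsilon)^d+1$ rows per block, which closes the duality gap up to $\varepsilon$ and $\delta$ (Theorem 3). For fixed $d$ and $n$ explicitly listed columns, it can be solved and randomly rounded in expected time $n\varepsilon^{-3d}$ times a polylogarithmic factor (Corollary 1). Dynamic programming on the fine grid takes time of order $n(K/\varepsilon)^d$.
3. We prove *lower bounds*. For fixed $d$ and $\varepsilon\le1/3$, every method needs order $\varepsilon^{-d}$ sub-problems per block (Theorem 4). For $\varepsilon<1/6$ and even $K\ge14$, methods using the sub-problems of DIOR1 need order $(K/(\varepsilon+\delta))^d$ (Theorem 5).

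We know of no earlier bound for general blocks in this setting whose dependence on $K$ is polylogarithmic. The tolerance $\varepsilon$ is essential. Removing the residuals may cost order $K\varepsilon$ in the objective even for Lipschitz problems, so our results do not conflict with the lower bound of Zhang and Sun.

The main idea is to treat the state as a narrow Gaussian cloud. A cloud with an arbitrary center is, up to an exponentially small error, a mixture of narrower clouds centered at the points of a fixed coarse grid. It therefore suffices to generate columns at the grid points. After all components have been moved by the same column, they reassemble into a cloud of the original width.

Several ingredients are known. The lattice identity for Gaussians is standard (Maz'ya and Schmidt 2007; Micciancio and Regev 2007). Mollifying a perturbed value function to obtain a subsolution goes back to Krylov (2000). Accumulated residuals are the error measure of sum-up rounding (Sager et al. 2012). Our LP is of occupation measure type (Lasserre et al. 2008), and random walks that preserve a Gaussian are used in discrepancy theory (Liu et al. 2022).

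Section 2 states the problem and Sect. 3 proves the Gaussian estimates. The inner and outer approximations are treated in Sects. 4 and 5. Section 6 contains the lower bounds, and Sect. 7 concludes.

## 2 Problem formulation and reformulations

We write $[K]:=\{1,\dots,K\}$. The maximum norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $\|\cdot\|_1$ is the $\ell_1$ or $L^1$ norm. Let $K\ge2$, and let

$$W_k\subset[0,1]^d\times[0,1]^d\times[0,1],\qquad k\in[K],$$

be compact sets. A *column* $w=(u,v,c)\in W_k$ consists of an input $u$, an output $v$ and a cost $c$. Typically $W_k$ is the image of a MINLP feasible set in its resource space. We consider

$$\nu^*:=\min\ \sum_{k\in[K]}c_k\quad\text{s.t.}\quad (u_k,v_k,c_k)\in W_k,\ k\in[K],\qquad u_{k+1}=v_k,\ k\in[K-1].\tag{1}$$

Initial and terminal conditions are part of $W_1$ and $W_K$. Other bounded ranges are handled by scaling. We assume that (1) is feasible, so $\nu^*\le K$. No convexity, regularity or recourse assumption is made.

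### 2.1 Accumulated residuals

Fix $\varepsilon,\delta\in(0,1]$. For columns $w_k\in W_k$, define the *drift*

$$\Delta_j:=\sum_{k\le j}(u_{k+1}-v_k),\qquad j\in[K-1].$$

The columns are *$\varepsilon$-feasible* if $\|\Delta_j\|\le\varepsilon$ for all $j$. They form an *$(\varepsilon,\delta)$-solution* if, in addition, their cost is at most $\nu^*+\delta$. Let $\nu(\varepsilon)\le\nu^*$ be the least cost of $\varepsilon$-feasible columns.

For arbitrary points $z_0,\dots,z_{K-1}\in\mathbb R^d$, telescoping gives

$$\Delta_j=(u_{j+1}-z_j)-(u_1-z_0)+\sum_{k\le j}\big(z_k-z_{k-1}-(v_k-u_k)\big).\tag{2}$$

Thus the drift is small if some sequence $z_k$ moves by the steps $v_k-u_k$ and stays close to the inputs.

*Example 1 (storage)* Block $k$ chooses $x_k$ in a compact set $X_k$, at cost $f_k^Tx_k\in[0,1]$. The levels $y_k=y_0+\sum_{l\le k}A_lx_l$ must lie in compact sets $Y_k\subset[0,1]^d$. With $Y_0=\{y_0\}$, put

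$$W_k=\{(u,u+A_kx,f_k^Tx):x\in X_k,\ u\in Y_{k-1},\ u+A_kx\in Y_k\}.$$

The true level is $y_k=v_k-\Delta_{k-1}$, where $\Delta_0=0$. An $\varepsilon$-feasible solution therefore satisfies all local constraints and storage balances exactly, and every level is within $\varepsilon$ of $Y_k$. A tolerance $\varepsilon$ on each separate link would only give $K\varepsilon$.

*Example 2 (differential equations)* Let the blocks be Euler steps $v=u+g(u,a)/K$, where $a$ is a mixed-integer control and $g$ is $L$-Lipschitz in the state. Apply the controls of an $\varepsilon$-feasible solution exactly, starting at $y_0=u_1$. The errors $r_k=\|y_k-u_{k+1}\|$ satisfy $r_k\le\varepsilon+(L/K)\sum_{l<k}r_l$. Hence $r_k\le\varepsilon e^L$ for every step size.

### 2.2 Reformulation of global constraints

Consider a block-separable problem

$$\min\sum_k f_k^Tx_k\quad\text{s.t.}\quad\sum_k a_{ik}^Tx_k\le b_i\ \ (\text{or}=b_i),\ i\in[m],\qquad x_k\in X_k,\tag{3}$$

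with compact $X_k$ and $f_k^Tx_k\in[0,1]$ on $X_k$. Constraint $i$ *crosses* link $k$ if it has a nonzero coefficient in a block $\le k$ and in a block $>k$.

**Proposition 1** *Suppose that at most $d$ constraints cross each link. Suppose also that, whenever constraint $i$ crosses link $k$, a number $t_{ik}$ is known with $\sum_{l\le k}a_{il}^Tx_l\in[t_{ik},t_{ik}+1]$ for all feasible $x$. Then (3) can be written in the form (1). Every $\varepsilon$-feasible solution gives a point of $\prod_kX_k$ with the same cost that violates each global constraint by at most $2\varepsilon$.*

*Proof* The links crossed by a constraint form an interval. By greedy interval coloring, we can assign a coordinate in $[d]$ to each constraint so that constraints crossing a common link get different coordinates. On link $k$, this coordinate stores the partial sum minus $t_{ik}$. Unused coordinates are zero.

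Block $k$ chooses $x_k\in X_k$ and adds $a_{ik}^Tx_k$ to the incoming partial sum, which is zero in the first block of constraint $i$. It passes the result on or, if it is the last block of the constraint, compares it with $b_i$. This defines $W_k$, and (1) is equivalent to (3).

For arbitrary columns, the compared value differs from $\sum_ka_{ik}^Tx_k$ by one coordinate of the sum of $u_{k+1}-v_k$ over the crossed links. That sum is a difference of two drifts. □

The number of global constraints, and the number of blocks in each of them, are unrestricted. The range of the partial sums matters: a range $R$ replaces $\varepsilon$ by $\varepsilon/R$.

## 3 Gaussian weights on a coarse grid

We use the parameters

$$\rho=\frac\varepsilon7,\qquad M=\frac{4K}\delta,\qquad\alpha=\frac{\delta^2}{32K^2},\qquad h=\frac\rho\Lambda,\qquad\sigma^2=\frac{\rho^2}{8\Lambda}.\tag{4}$$

Then $\alpha=50de^{-\Lambda}$, $KM\alpha=\delta/8$ and $\Lambda>7$. The *coarse grid* and its size are

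$$P:=h\mathbb Z^d\cap[-2\rho,1+2\rho]^d,\qquad N:=|P|\le\Big(\frac{7\Lambda}\varepsilon+4\Lambda+1\Big)^d\le\Big(\frac{12\Lambda}\varepsilon\Big)^d.\tag{5}$$

Let $\varphi$ and $\psi$ be the centered Gaussian densities on $\mathbb R^d$ with covariances $\sigma^2I$ and $2\sigma^2I$. For $y\in\mathbb R^d$, let $\lambda(y)=(\lambda_p(y))_{p\in h\mathbb Z^d}$ be the probability vector that is proportional to $\varphi(y-p)$ for $\|p-y\|\le\rho$ and is zero otherwise.

**Lemma 1** *For all $y,s\in\mathbb R^d$:*

*(a)* $\big\|\sum_p\lambda_p(y)\varphi(\cdot-p)-\psi(\cdot-y)\big\|_1\le\alpha$.

*(b)* $\big\|\sum_p\lambda_p(y)\lambda(p+s)-\sum_p\lambda_p(y+s)\lambda(p)\big\|_1\le\alpha$.

*(c) A random vector $g$ with density $\varphi$ or $\psi$ satisfies $\Pr(\|g\|>\rho)\le\alpha$.*

*Proof* The probability in (c) is at most $2d\exp(-\rho^2/(4\sigma^2))=2de^{-2\Lambda}\le\alpha$.

Parts (a) and (b) compare product probability distributions. Their distance is at most the sum of the distances of their factors. It therefore suffices to prove both parts for $d=1$ with the bound $50\beta$, where $\beta:=e^{-\Lambda}$.

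Let $\gamma_t$ be the centered normal density with variance $t^2\ge\sigma^2/2$. Since $2\pi^2t^2/h^2\ge\pi^2\Lambda/8\ge\Lambda$, Poisson summation gives, for every $x$,

$$\Big|\sum_{p\in h\mathbb Z}h\gamma_t(x-p)-1\Big|\le2\sum_{j\ge1}e^{-2\pi^2t^2j^2/h^2}\le\frac{2\beta}{1-\beta}\le3\beta.\tag{6}$$

Completing the square shows that $\varphi(y-p)\varphi(z-p)=\psi(z-y)\,\gamma_{\sigma/\sqrt2}\big(\tfrac{y+z}2-p\big)$. Put $m_p(y):=h\varphi(y-p)$. By (6),

$$\Big|\sum_pm_p(y)\varphi(z-p)-\psi(z-y)\Big|\le3\beta\,\psi(z-y)\qquad\text{for all }y,z.\tag{7}$$

The vector $m(y)$ has total mass within $3\beta$ of one. Since $h\le\rho/2$, its mass on $|p-y|>\rho$ is at most

$$\int_{|t|>\rho/2}\varphi(t)\,dt\le2e^{-\rho^2/(8\sigma^2)}=2\beta.$$

Truncation thus changes $m(y)$ by at most $2\beta$, and the subsequent normalization changes it by at most $5\beta$. Hence

$$\|\lambda(y)-m(y)\|_1\le7\beta.\tag{8}$$

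Now (7) and (8) give (a) with the bound $10\beta$.

For (b), we compare $\sum_p\lambda_p(y)\lambda(p+s)$ with the vector $G:=(h\psi(q-y-s))_{q\in h\mathbb Z}$ in three steps.

- Replacing $\lambda(p+s)$ by $m(p+s)$ costs at most $7\beta$.
- Replacing $\lambda_p(y)$ by $m_p(y)$ then costs at most $7\beta(1+3\beta)\le10\beta$.
- By (7) with $z=q-s$ and by (6), the result is within $3\beta(1+3\beta)\le5\beta$ of $G$.

The distance to $G$ is therefore at most $22\beta$. Replacing $(y,s)$ by $(y+s,0)$ leaves $G$ unchanged, so the second vector in (b) is also within $22\beta$ of $G$. □

We also use the following fact. If $V$ is measurable with values in $[0,M]$ and $f,f'$ are probability densities, then

$$\Big|\int V(f-f')\Big|\le\frac M2\|f-f'\|_1.\tag{9}$$

## 4 A column generation algorithm for computing an inner MIP approximation

Given finite column sets $R_k\subset W_k$, the inner approximation MIP-IA is

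$$\min\sum_kc_k\quad\text{s.t.}\quad w_k\in R_k,\ k\in[K],\qquad\|\Delta_j\|\le\varepsilon,\ j\in[K-1].\tag{10}$$

It has one binary variable per column. We generate the columns in one backward pass, which also produces a feasible solution of (10).

### 4.1 Sub-problems and value functions

Let $\eta:=\alpha\sigma/d$, so that $K\eta\le\rho$. Let $\langle z\rangle$ be the nearest point of $\eta\mathbb Z^d$ to $z$, with ties rounded up in each coordinate. This fine grid is used only for storing value functions.

Start with $V_{K+1}\equiv0$. Given $V_{k+1}:\mathbb R^d\to[0,M]$, define the *price function* $\pi_k:=\varphi*V_{k+1}$. For each $p\in P$, solve the sub-problem

$$\min\ c+\pi_k(p+v-u)\quad\text{s.t.}\quad(u,v,c)\in W_k,\quad\|u-p\|\le\rho\tag{11}$$

to absolute accuracy $\tau:=\delta/(2K)$. If it is feasible, denote the computed column by $w^p=(u^p,v^p,c^p)$. Let $R_k$ be the set of these columns, and define

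$$V_k(z):=\min\Big\{M,\ \min\big\{c+V_{k+1}(z+\langle v-u\rangle):(u,v,c)\in R_k,\ \|\langle z\rangle-u\|\le3\rho\big\}\Big\}.\tag{12}$$

An empty minimum is $+\infty$. By induction, $V_k(z)=V_k(\langle z\rangle)$. For $k\le K$, the function $V_k$ equals $M$ outside a bounded set, so it is given by a finite table.

**Algorithm 1** Column generation with smoothed prices

```
1: V_{K+1} ← 0
2: for k = K, ..., 1 do
3:     π_k ← φ * V_{k+1},  R_k ← ∅
4:     for p ∈ P do                              # in parallel
5:         solve (11); if feasible, add w^p to R_k
6:     compute V_k by (12)
7: z_0 ← a minimizer of V_1 on ηZ^d
8: for k = 1, ..., K do
9:     w_k ← a column attaining V_k(z_{k-1}) in (12)
10:    z_k ← z_{k-1} + <v_k - u_k>
11: return (w_1, ..., w_K) and the lower bound V_1(z_0) - δ
```

The price in (11) has a short description. By the Cauchy–Schwarz inequality for Hermite polynomials, the entire function $\pi_k$ satisfies $|\partial^a\pi_k|\le M\sqrt{a!}\,\sigma^{-\|a\|_1}$ for every multi-index $a$. On a cube of side $\sigma/2$, its Taylor polynomial of degree $D$ at the center therefore has error at most $M2^{d-D}$. For fixed $d$, a piecewise polynomial with $\varepsilon^{-d}\Lambda^{O(1)}$ coefficients is accurate enough for (11).

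### 4.2 Proof of the error bound

The function $V_k$ is built from a few columns only. Lemma 2 shows that its smoothed version

$$U_k:=\psi*V_k$$

nevertheless satisfies the Bellman inequality for *all* columns of the block, up to a small error. Lemma 3 shows that the values of $V_1$ below $M$ are attained by $\varepsilon$-feasible solutions.

**Lemma 2** *For every $k\in[K]$ and every $(u,v,c)\in W_k$,*

$$U_k(u)\le c+U_{k+1}(v)+3M\alpha+\tau.\tag{13}$$

*Proof* By Lemma 1(a) and (9),

$$U_k(u)\le\sum_p\lambda_p(u)\,(\varphi*V_k)(p)+M\alpha/2.\tag{14}$$

Fix $p$ with $\lambda_p(u)>0$. Then $\|p-u\|\le\rho$. Hence $p\in P$, the column $(u,v,c)$ is feasible for (11), and $w^p$ exists. Put $s^p=v^p-u^p$.

If $\|g\|\le\rho$, then $\|\langle p+g\rangle-u^p\|\le2\rho+\eta/2\le3\rho$. So (12) gives

$$V_k(p+g)\le c^p+V_{k+1}(p+g+\langle s^p\rangle).$$

For all other $g$ we have $V_k(p+g)\le M$. Averaging over $g$ with density $\varphi$ and using Lemma 1(c) yields

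$$(\varphi*V_k)(p)\le c^p+\pi_k(p+\langle s^p\rangle)+M\alpha.$$

Since $\|\partial_i\varphi\|_1\le1/\sigma$, (9) implies $|\pi_k(x)-\pi_k(x')|\le Md\|x-x'\|/(2\sigma)$. Replacing $\langle s^p\rangle$ by $s^p$ therefore changes the price by at most $Md\eta/(4\sigma)=M\alpha/4$. As $w^p$ solves (11) to accuracy $\tau$, we obtain

$$(\varphi*V_k)(p)\le c+\pi_k(p+v-u)+\tau+5M\alpha/4.\tag{15}$$

The shift $v-u$ in (15) is the same for every $p$. We can thus apply Lemma 1(a) and (9) a second time:

$$\begin{aligned}\sum_p\lambda_p(u)\,\pi_k(p+v-u)&=\int V_{k+1}(z+v-u)\sum_p\lambda_p(u)\varphi(z-p)\,dz\\&\le\int V_{k+1}(z+v-u)\,\psi(z-u)\,dz+M\alpha/2\\&=U_{k+1}(v)+M\alpha/2.\end{aligned}\tag{16}$$

Combining (14)–(16) proves (13). □

**Lemma 3** *If $V_1(z_0)<M$, then lines 8–10 of Algorithm 1 are well defined and return $\varepsilon$-feasible columns of total cost $V_1(z_0)$.*

*Proof* If $V_k(z_{k-1})<M$, a column attains the inner minimum in (12). It satisfies $\|z_{k-1}-u_k\|\le3\rho$ and $V_k(z_{k-1})=c_k+V_{k+1}(z_k)$. In particular $V_{k+1}(z_k)<M$, so the argument continues. The costs add up to $V_1(z_0)$. By (2), $\|\Delta_j\|\le6\rho+K\eta/2\le\varepsilon$. □

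These lemmas give the main result.

**Theorem 1** *For every feasible problem (1), Algorithm 1 solves at most $(12\Lambda/\varepsilon)^d$ sub-problems per block and returns an $(\varepsilon,\delta)$-solution. Moreover,*

$$\nu(\varepsilon)\le\operatorname{val}(10)\le V_1(z_0)\le\nu^*+\delta.$$

*In particular, $\operatorname{val}(10)-\delta$ and $V_1(z_0)-\delta$ are valid lower bounds for (1). For fixed $d$, the work outside the sub-problems is polynomial in $K$, $1/\varepsilon$ and $1/\delta$.*

*Proof* The count is (5). Add up (13) along an optimal solution of (1). Since $u^*_{k+1}=v^*_k$ and $U_{K+1}=0$, the sum telescopes:

$$U_1(u_1^*)\le\nu^*+K(3M\alpha+\tau)=\nu^*+\tfrac78\delta.$$

The left side is an average of values of $V_1$. Hence $V_1(z_0)\le\nu^*+\frac78\delta<M$, and Lemma 3 applies.

For fixed $d$, each table has $O(\eta^{-d})$ entries, and each entry is a minimum over at most $N$ columns. A price value or Taylor coefficient is a sum of Gaussian integrals over the cubes of a table, and is needed only to inverse polynomial accuracy. □

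### 4.3 Stochastic blocks

Now let block $k$ be a nonempty compact set $W_k(\xi_k)$. The $\xi_k$ are independent with known finite distributions, and $\xi_1$ is constant. A policy chooses $w_k\in W_k(\xi_k)$ as a function of $\xi_1,\dots,\xi_k$. It is feasible if $u_{k+1}=v_k$ for all outcomes. Let $\nu^*$ be the least expected cost of a feasible policy.

We solve (11) for each outcome $\xi$ and define $V_k(\cdot,\xi)$ by (12). We then put $V_k:=\mathbb E\,V_k(\cdot,\xi_k)$.

**Theorem 2** *If a feasible policy exists, this procedure solves at most $(12\Lambda/\varepsilon)^d$ sub-problems per stage and outcome. It yields a policy that has expected cost at most $\nu^*+\delta$ and is $\varepsilon$-feasible with probability at least $1-\delta$.*

*Proof* The proof of Lemma 2 gives (13) for every column of $W_k(\xi)$, with $\psi*V_k(\cdot,\xi)$ on the left. Under a feasible policy, $u_1$ is deterministic and $u_k=v_{k-1}$ is independent of $\xi_k$. Taking expectations and summing gives $\min V_1\le\nu^*+\delta$.

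Start at a minimizer $z_0\in\eta\mathbb Z^d$ of $V_1$. At stage $k$, stop if $V_k(z_{k-1},\xi_k)=M$. Otherwise choose a minimizing column in (12) and update $z_k$ as in Algorithm 1. By backward induction,

$$\mathbb E[\text{cost incurred}]+M\Pr(\text{stop})=V_1(z_0)\le\nu^*+\delta.$$

Hence $\Pr(\text{stop})\le(K+1)/M\le\delta$. A run that does not stop is $\varepsilon$-feasible by (2). A stopped run is completed with arbitrary columns, at a cost of at most $K\le M$. □

## 5 An outer LP approximation

Algorithm 1 still stores tables on a fine grid. In this section we remove the fine grid altogether.

### 5.1 The master problem

Let $C_k:=\{(p,w)\in P\times W_k:\|u-p\|\le\rho\}$. The variables of block $k$ form a finitely supported probability vector $\omega_k$ on $C_k$. Define

$$b_k^-:=\sum_{(p,w)}\omega_k(p,w)\,\lambda(p),\qquad b_k^+:=\sum_{(p,w)}\omega_k(p,w)\,\lambda(p+v-u).$$

Both vectors are supported on $P$, because $\|p-u\|\le\rho$ and $\|(p+v-u)-v\|\le\rho$. The master problem LP-OA is

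$$\nu_{LP}:=\inf_\omega F(\omega),\qquad F(\omega):=\sum_{k\in[K]}\sum_{(p,w)}\omega_k(p,w)\,c+M\sum_{k<K}e_k,\qquad e_k:=\|b_k^+-b_{k+1}^-\|_1.\tag{17}$$

With nonnegative slack variables for the norms, this is a Dantzig–Wolfe master problem with $(K-1)N$ linking rows and $K$ convexity rows.

### 5.2 Rounding

Any $\omega$ can be rounded by simulating a single particle.

**Algorithm 2** Rounding of LP-OA

```
1: draw (p, w) from ω_1 and g with density ψ;  z_0 ← p + g
2: for k = 1, ..., K do
3:     draw (p_k, w_k) with probability proportional to ω_k(p, w) ψ(z_{k-1} - p)
4:     z_k ← z_{k-1} + v_k - u_k
5: return (w_1, ..., w_K)
```

### 5.3 Proof of the gap bound

**Lemma 4** $\nu_{LP}\le\nu^*+\delta/8$.

*Proof* For an optimal solution $w^*$ of (1), put $\omega_k(p,w_k^*)=\lambda_p(u_k^*)$. The cost term of $F$ equals $\nu^*$. Lemma 1(b) with $y=u_k^*$ and $s=v_k^*-u_k^*$ gives $e_k\le\alpha$. The penalty is thus at most $KM\alpha=\delta/8$. □

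**Lemma 5** *Suppose that $F(\omega)\le\nu^*+\delta/4$. Let $Z$ be the cost of the output of Algorithm 2, and let $B$ be the event that the output is not $\varepsilon$-feasible. Then*

$$\Pr(B)\le\delta,\qquad\mathbb E[Z+2K\,\mathbf 1_B]\le F(\omega)+\delta/4.$$

*Proof* Consider the densities

$$f_k^-:=\sum\omega_k(p,w)\,\psi(\cdot-p),\qquad f_k^+:=\sum\omega_k(p,w)\,\psi(\cdot-p-v+u).$$

By Lemma 1(a), $f_k^\pm$ is within $\alpha$ of $\sum_qb^\pm_{kq}\varphi(\cdot-q)$ in $L^1$. The total variation distance between $f_k^+$ and $f_{k+1}^-$ is therefore at most $\alpha+e_k/2$.

Suppose that $z_{k-1}$ has density $f_k^-$. By Bayes' rule, line 3 draws $(p_k,w_k)$ with law $\omega_k$, and $z_{k-1}-p_k$ has density $\psi$ and is independent of $(p_k,w_k)$. It follows that $z_k$ has density $f_k^+$.

Define an ideal process as follows. After each step $k<K$, replace $z_k$ by a point with density $f_{k+1}^-$, using a maximal coupling. The preceding description is then exact at every step of the ideal process. We can run Algorithm 2 with the same random choices until the first replacement changes the point. The two outputs differ with probability at most

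$$\Gamma:=K\alpha+\tfrac12\sum_{k<K}e_k.$$

By Lemma 1(c), the ideal process has $\|z_{k-1}-p_k\|\le\rho$ for all $k$, except with probability at most $K\alpha$. If this holds and the processes agree, then $\|z_{k-1}-u_k\|\le2\rho$ for all $k$, and (2) gives $\|\Delta_j\|\le4\rho\le\varepsilon$. Hence

$$\Pr(B)\le\Gamma+K\alpha,\qquad\mathbb EZ\le\sum_k\sum\omega_k(p,w)\,c+K\Gamma.$$

From $F(\omega)\le2K$ we get $\sum_ke_k\le2K/M=\delta/2$. So $\Pr(B)\le2K\alpha+\delta/4\le\delta$. Finally, since $M\ge3K/2$,

$$\mathbb E[Z+2K\mathbf 1_B]\le\sum_k\sum\omega_k(p,w)\,c+\frac{3K}2\sum_ke_k+5K^2\alpha\le F(\omega)+\frac\delta4.\qquad\square$$

**Theorem 3** *For every feasible problem (1),*

$$\nu(\varepsilon)-\delta\le\nu_{LP}\le\nu^*+\delta.$$

*Moreover, $\nu_{LP}$ equals the decomposable dual bound*

$$\max_\mu\ \sum_{k\in[K]}\ \inf_{(p,w)\in C_k}\big\{c+\mu_k^T\lambda(p+v-u)-\mu_{k-1}^T\lambda(p)\big\},\tag{18}$$

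*where $\mu_1,\dots,\mu_{K-1}\in[-M,M]^P$ and $\mu_0=\mu_K=0$. Each link has at most $(12\Lambda/\varepsilon)^d$ multipliers.*

*Proof* The upper bound is Lemma 4. For the lower bound, choose $\omega$ with $F(\omega)\le\nu_{LP}+\delta/8$. Lemma 5 applies, so some outcome of Algorithm 2 has

$$Z+2K\mathbf 1_B\le F(\omega)+\delta/4<2K.$$

This outcome is $\varepsilon$-feasible, and therefore $\nu(\varepsilon)\le\nu_{LP}+3\delta/8$.

For (18), write $Me_k=\max_{\mu_k}\mu_k^T(b_k^+-b_{k+1}^-)$. The resulting function is affine in $\mu$, which ranges over a compact box. It is also affine in the finite-dimensional vector of costs and $b_k^\pm$, which ranges over a convex set. The minimax theorem gives (18). □

### 5.4 Running time for listed columns

We use the following result of Dong et al. (2021, Theorem 1.1). Consider an LP $\min\{f^Tx:Ax=b,\ \underline x\le x\le\overline x\}$ with $n'$ variables and a matrix of full row rank. Join two rows if they share a variable, and suppose that a tree decomposition of this graph of width $t$ is given. Suppose that $|x|\le R$ on the feasible set and that some feasible point has distance at least $r$ from all bounds. Then, for $0<\theta\le1/2$, a feasible point with objective error at most $\theta|f|R$ can be found in expected time $\tilde O(n't^2\log(R/(\theta r)))$.

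We count real arithmetic operations, evaluations of the exponential function and random draws at unit cost.

**Corollary 1** *Let $d$ be fixed, and let a feasible problem (1) be given by lists of $n$ columns in total. In expected time $n\,\varepsilon^{-3d}\operatorname{polylog}(n/(\varepsilon\delta))$, one can compute a number in $[\nu(\varepsilon)-\delta,\nu^*+\delta]$ and a random choice of columns. The columns are $\varepsilon$-feasible with probability at least $1-\delta$, and their expected cost is at most $\nu^*+\delta$.*

*Proof* Write the linking rows as $b_k^+-b_{k+1}^-=s_k^+-s_k^-$. Add the bounds $0\le\omega\le2$ and $0\le s^\pm\le3$, which do not change the optimum. There are $n'\le n(2\Lambda+1)^d+2KN$ variables.

The matrix has full row rank, because each linking row has its own slacks and the convexity rows have disjoint supports. The rows of links $k-1$ and $k$, together with convexity row $k$, form the bags of a path decomposition of width at most $2N$.

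We may take $R=3\sqrt{n'}$. Uniform weights $\omega_k$, with slacks chosen in $[1,2]$, show that we may take $r=1/n'$. The quoted result then gives $\omega$ with $F(\omega)\le\nu_{LP}+\delta/8$ in the stated time.

Return $F(\omega)$ and the output of Algorithm 2, which takes $O(n')$ operations. The guarantees follow from Lemmas 4 and 5 and Theorem 3. □

## 6 Lower bounds

In Sects. 6.1 and 6.2, an algorithm accesses the blocks only through sub-problems. It names a block and any function with values in $\mathbb R\cup\{+\infty\}$. It receives a minimizing column, or learns that the function is infinite on the block. Its output must consist of columns that it has received.

The algorithm may be randomized and may use unlimited computation. It is *correct* if, for every feasible instance and every rule for choosing minimizers, it returns an $(\varepsilon,\delta)$-solution with probability at least $2/3$. We count sub-problems in the worst case.

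### 6.1 Arbitrary sub-problems

The first bound is a query version of the set disjointness argument (Kushilevitz and Nisan 1997).

**Theorem 4** *Let $\varepsilon\le1/3$. Every correct algorithm needs at least $\frac13\lfloor K/2\rfloor\lfloor1/(3\varepsilon)\rfloor^d$ sub-problems.*

*Proof* Let $G=\{3\varepsilon,6\varepsilon,\dots\}^d\cap[0,1]^d$ and $n=\lfloor K/2\rfloor$. For $j\in[n]$ and sets $A_j,B_j\subset G$, put

$$W_{2j-1}=\{(0,0,1)\}\cup\{(0,g,0):g\in A_j\},\qquad W_{2j}=\{(0,0,1)\}\cup\{(g,0,0):g\in B_j\}.$$

If $K$ is odd, the last block is $\{(0,0,0)\}$. In an $\varepsilon$-feasible solution each single residual is at most $2\varepsilon$, so $v_{2j-1}=u_{2j}$.

In the *base instance*, an independent fair coin for each pair $(j,g)$ puts $g$ into exactly one of $A_j$ and $B_j$. In the *planted instance*, one independent uniformly random pair $(j^*,g^*)$ is also put into the other set. The planted instance has $\nu^*=2n-2$, and every $(\varepsilon,\delta)$-solution uses the added column.

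Fix the random bits of the algorithm and run it on the base instance for at most $Q$ sub-problems. Answer each sub-problem by scanning the possible columns with finite objective value in increasing order, with fixed tie-breaking, until a member of the block is found. Each newly inspected coin ends the scan with probability $1/2$. So at most $2Q$ coins are inspected in expectation.

If the coin of $(j^*,g^*)$ is not inspected, the run on the planted instance is identical and never receives the added column. The success probability is thus at most $2Q/(n|G|)$, which gives $Q\ge n|G|/3$. □

### 6.2 Weighted sums and Pareto line searches

A *weighted sum* sub-problem minimizes a linear function of $(u,v,c)$ over the whole block, with a nonnegative weight on $c$.

A *box search* specifies an increasing family of sets

$$\mathcal B(t)=\{(u,v,c):(u,v)\in D(t),\ c\le\kappa(t)\},$$

where each $D(t)$ is a closed, possibly unbounded, axis-parallel box. It returns a column in $\mathcal B(t)$ with $t$ minimal, or reports that there is none.

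Minimizing the cost subject to resource bounds is a box search. So is the Pareto line search of Muts et al. (2021), when each linking equation is written as two inequalities. All sub-problems of DIOR1 are therefore of these two types.

**Theorem 5** *Let $\varepsilon<1/6$ and let $K\ge14$ be even. Every correct algorithm that uses only weighted sums and box searches needs at least*

$$\frac K{64}\Big(\frac K{33(\varepsilon+\delta)}\Big)^d$$

*sub-problems.*

*Proof* Put $n=K/2$, $\gamma=4(\varepsilon+\delta)/K\le1/3$, $T=[1/3,2/3]^d$ and $\ell(x)=\frac1d\sum_ix_i$. Let

$$W^0=\{(0,g,0):g\in\{0,1\}^d\}\cup\{(0,x,\ell(x)):x\in T\}.$$

Choose independent uniform points $a_1,\dots,a_n\in T$, and define

$$W_{2j-1}=W^0\cup\{(0,a_j,\ell(a_j)-\gamma)\},\qquad W_{2j}=\{(x,0,1-\ell(x)):x\in T\}.$$

We call the added column of an odd block its *hidden column*. Using all hidden columns shows that $\nu^*\le n-n\gamma$.

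Since $2\varepsilon<1/3$, an $\varepsilon$-feasible solution uses no corner column $(0,g,0)$. If it uses $H$ hidden columns, its cost is

$$n-H\gamma-\ell(\Delta_{K-1})\ge n-H\gamma-\varepsilon.$$

As $\varepsilon+\delta=n\gamma/2$, every $(\varepsilon,\delta)$-solution has $H\ge n/2$.

A weighted sum on an odd block is always minimized by a corner column, and we return one. A box search can be answered as for $W^0$, unless the hidden column lies in some $\mathcal B(t)$ that misses $W^0$.

Consider such a $t$, and let $b$ be the lower corner of $\{x\in T:(0,x)\in D(t)\}$. Then $a_j\ge b$ and $\ell(b)>\kappa(t)\ge\ell(a_j)-\gamma$. So $a_j$ lies in a simplex of volume $(d\gamma)^d/d!\le(e\gamma)^d$. The sets of such points $a_j$ increase with $t$, so their union obeys the same volume bound. A fixed box search is therefore affected with probability at most $\chi:=(3e\gamma)^d$.

Fix the random bits and all $a_i$ with $i\ne j$. Compare the run with the one in which block $2j-1$ is $W^0$. By a union bound, the hidden column of this block is received within its first $\lfloor1/(8\chi)\rfloor$ sub-problems with probability at most $1/8$.

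By Markov's inequality, with probability at least $1/2$ this happens for fewer than $n/4$ blocks. The algorithm succeeds with probability at least $2/3$, so both events occur in some run. In that run, more than $n/4$ blocks receive more than $1/(8\chi)$ sub-problems each. The total exceeds $n/(32\chi)$, and $12e<33$ gives the claim. □

### 6.3 Approximating each block separately

The prices also have to carry information between the blocks. No rule that approximates each block on its own, for example by precomputing part of its Pareto front, can match Theorem 1.

**Proposition 2** *Let $K$ be even. Suppose that finite sets $R_k\subset W_k$ are chosen as functions of $W_k,k,K,\varepsilon,\delta$ only, and that $\prod_kR_k$ contains an $(\varepsilon,\delta)$-solution of every feasible instance. Then, for some instance, the mean size of $R_k$ over the odd blocks is at least*

$$\frac12\Big(\frac K{16d(\delta+2\varepsilon)}\Big)^{d/2}.$$

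*Proof* Let $n=K/2$. For $a\in[0,1]^d$, take

$$W_{2j-1}=\{(0,x,|x|^2/d):x\in[0,1]^d\},\qquad W_{2j}=\{(a,0,0)\}.$$

Then $\nu^*=n|a|^2/d$. The outputs $x_j$ of the odd blocks in an $(\varepsilon,\delta)$-solution satisfy

$$\sum_j|x_j-a|^2=\sum_j|x_j|^2-n|a|^2+2a^T\Delta_{K-1}\le d(\delta+2\varepsilon).$$

The sets $R_{2j-1}$ do not depend on $a$. Let $N_j$ be their sizes. By a volume count, at least half of the unit cube has distance at least $\frac12(2N_j)^{-1/d}$ from all outputs in $R_{2j-1}$. Averaging over $a$ gives

$$\sum_j\tfrac18(2N_j)^{-2/d}\le d(\delta+2\varepsilon).$$

Jensen's inequality completes the proof. □

## 7 Conclusions

For chains with a fixed number $d$ of bounded linking variables, the number of sub-problems per block needed for an $(\varepsilon,\delta)$-solution is $\varepsilon^{-d}$, up to a polylogarithmic factor in $K/\delta$. One backward pass attains this bound, and the resulting inner approximation gives a valid lower bound. An LP with as many rows per block closes the duality gap to the same tolerances. In contrast, weighted sums with Pareto line searches, and separate approximations of the blocks, both incur a power of $K$.

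The results have limits. The solutions are $\varepsilon$-feasible rather than exactly feasible. The price in (11) is in general nonconvex, so one such sub-problem may be harder than a Lagrangian sub-problem. The nearly linear running time concerns listed columns, and its cost guarantee holds in expectation. We have not tested the algorithms numerically.

Three questions remain open. The first is whether the factor $\Lambda^d$ can be removed. The second is whether linear objectives over polyhedral cells, as used in DIOR2, can replace the Gaussian prices; Theorem 5 does not cover these sub-problems. The third is whether a similar bound holds when resources are aggregated along a tree instead of a chain.
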